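# Learning from the Disagreements of Weak Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak teacher, in the sense of Urner, Ben-David and Shamir, labels an instance by the label of a random similar instance. Such teachers have been studied as cheap substitutes for an expert. We show that they can also make learning computationally easier, provided that each random instance is labeled twice, independently.

Suppose that the features are i.i.d. with a symmetric density and that the labels depend only on their signs. Then two labels per instance, from a teacher with any fixed Gaussian similarity, suffice to learn DNF formulas and to agnostically learn decision trees in polynomial time. With expert labels instead, statistical query learners need time $n^{\Omega(\log n)}$ in dimension $n$.

For standard Gaussian instances with arbitrary labels, we classify the finite hierarchies of teachers whose neighbors are correlated Gaussian copies of the instance. If two different pairs of teachers have the same product of correlations, then two labels per instance suffice to agnostically learn functions of $k$ halfspaces in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k/\epsilon)}$. This bound was previously obtained with membership queries. For every other hierarchy and every fixed number of labels per instance, no fixed polynomial in $n$ bounds the statistical query complexity at all accuracies, even for one halfspace.

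## 1 Introduction

Suppose that a collection of medical scans is to be labeled, and that we may give each scan either to a specialist or to two students. The specialist is always right. A student sometimes mistakes a scan for a similar one. If money is no object, the specialist seems to be the obvious choice.

Urner, Ben-David and Shamir [21] introduced a formal model of such students and asked how much of the specialist's work they can take over. They showed that, for suitably mild distributions, a fraction of the expert's labels can be saved. They also proposed hierarchies of teachers as a subject for further study. In their work, and in the later work that we know of, the expert is the benchmark and weak labels are a way of approaching it more cheaply.

We show that the students can be the better choice. The specialist tells us on which side of the decision boundary a scan lies. When two students disagree, we learn that the scan is close to the boundary, and the disputed scans together reveal which features the boundary depends on. Finding those features is the computational obstacle in several basic learning problems. With weak teachers it can be overcome from i.i.d. instances, for worst-case targets, and without calling the expert.

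### 1.1 Outline of our model and results

Our teachers follow the basic rule analyzed in [21]: draw a random neighbor of the instance and report its label. The learner never sees the neighbor and never chooses an instance. Different calls are independent given the instance. We study two settings.

In the first setting, the label depends on the signs of $n$ real features, whose magnitudes are i.i.d. and independent of the signs. The teacher misreads each sign with a probability determined by the magnitude. We call the teacher *graded* if this probability is not constant.

- For uniformly distributed signs, two labels per instance from any fixed graded teacher suffice to **learn DNF formulas, and to agnostically learn decision trees, in polynomial time** (Theorem 1). This covers the teacher of [21] with Gaussian similarity. If the width of the similarity is known only up to a fixed range, a number of expert labels that is independent of $n$ is enough (Corollary 1).
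- If the misreading probability is known and takes at least three values, decision trees of logarithmic depth can be identified exactly in polynomial time, under any distribution of the signs (Theorem 2).
- With one label per instance, or with a teacher that is not graded, statistical query learners need time $n^{\Omega(\log n)}$ (Theorem 4). This includes learning from the expert alone.

In the second setting, instances are standard Gaussian, the labels are arbitrary, and no features are distinguished. A teacher is described by the correlation $\rho$ between the instance and its neighbor. We call a hierarchy of teachers *resonant* if two different pairs of them have the same product of correlations, as in $\{\rho,\rho^2,\rho^3\}$.

- With a fixed resonant hierarchy, two labels per instance suffice to **agnostically learn functions of $k$ halfspaces in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k/\epsilon)}$**. For given $k$ and $\epsilon$, sufficiently many teachers with $\rho\le0.9$ also give a fixed polynomial dependence on $n$ (Theorem 3).
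- For statistical query learners with a bounded number of labels per instance, a finite hierarchy gives a fixed polynomial dependence on $n$ at every accuracy **if and only if** it is resonant (Theorem 5 and Corollary 2). In particular, three weak teachers can do what an expert and one weak teacher cannot.

Our algorithms are themselves statistical query algorithms, so these separations hold unconditionally within that model.

We define the teachers in Section 3 and the two properties in Section 4. Section 5 describes the algorithms and Section 6 contains the proofs.

### 1.2 Previous work

Zhang and Chaudhuri [23] combine a weak labeler with active learning by learning where it differs from the expert. Angelopoulos et al. [2] derive cost-optimal ways of mixing weak and strong raters. Sheng et al. [20] study repeated labeling as a way of improving label quality. These works concern the cost and quality of labels, whereas our concern is running time.

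From uniform random examples, DNF formulas can be learned in quasi-polynomial time [22]. Statistical query learners [17] cannot do better, even for decision trees [5]. Polynomial time is possible with membership queries [13, 14, 18], with examples that follow a random walk [6], and under randomly perturbed product distributions [16]. Access to several product distributions helps in learning juntas [3].

The closest of these works is that of Bshouty et al. [6]. Their learner sees correlated pairs of instances, estimates the Fourier weight on the supersets of a given set, and grows the heavy sets one element at a time. We use their search strategy. Our contribution is that the required statistic can be obtained from independent instances, with the neighbors hidden. In the language of [1], the agreement of two weak labels has a staircase structure even when the target has none. The passage from heavy Fourier coefficients to a predictor is due to [11, 13, 16], and we include a proof for completeness. Theorem 2 uses a search similar to that of Awasthi et al. [4], who have local membership queries and assume a log-Lipschitz distribution.

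Under the Gaussian distribution, halfspaces can be agnostically learned in time $n^{\mathrm{poly}(1/\epsilon)}$ [15], and statistical query learners need time $n^{\Omega(1/\epsilon^2)}$ [9]. Faster algorithms from random examples settle for approximating the optimal error; see [7] for recent results. Diakonikolas et al. [8] reach the optimal error up to $\epsilon$ in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k/\epsilon)}$. They use membership queries to estimate gradients of the smoothed labeling function, and then restrict attention to the directions of large influence. We use their dimension reduction, but obtain the influence matrix without queries. The matrices that we estimate are the principal Hessian matrices of Li [19], applied to the product of two labels.

Theorem 5 follows the hidden-subspace method of [9, 10]. Its new ingredient is a labeling whose low-degree moments remain uninformative after products of weak labels are taken.

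## 2 Preliminaries

Let $D$ be a distribution over $\mathbb R^n$. Labels are in $\{-1,1\}$, and the *labeling function* $f:\mathbb R^n\to[-1,1]$ gives the expected label of an instance. Inner products and norms are taken with respect to $D$.

A predictor may be randomized, and we identify it with its mean $h:\mathbb R^n\to[-1,1]$. Its error is $\mathrm{Err}(h)=(1-\langle f,h\rangle)/2$. An *agnostic learner* for a class $\mathcal H$ outputs, with probability at least $1-\delta$, a predictor of error at most $\inf_{g\in\mathcal H}\mathrm{Err}(g)+\epsilon$. The predictor need not belong to $\mathcal H$. We assume $\epsilon,\delta\le1/2$, and running times count operations on real numbers.

For a vector $v$ and $S\subseteq[n]$ we write $v_S=\prod_{i\in S}v_i$. A function on $\{-1,1\}^n$ is identified with its multilinear expansion $F(b)=\sum_S\hat F(S)b_S$. We use the following result.

**Fact 1** ([12, 18]). *Given the ability to evaluate $G:\{-1,1\}^n\to[-B,B]$, one can compute in time $\mathrm{poly}(n,B/\theta,\log(1/\delta))$ a sparse vector that, with probability at least $1-\delta$, is within $\theta$ of $\hat G$ in every coordinate.*

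Let $H_j$ be the Hermite polynomial of degree $j$, normalized to have unit norm under $N(0,1)$. In any orthonormal coordinates, products of these polynomials form an orthonormal basis for $N(0,I_n)$. The operator
$$T_\rho f(x)=\mathbb E_{\xi\sim N(0,I_n)}f\big(\rho x+\sqrt{1-\rho^2}\,\xi\big)$$
multiplies the basis elements of degree $j$ by $\rho^j$. For a subspace $W$, let $E_Wf$ be the conditional expectation of $f$ given the projection of $x$ onto $W$. The operators $T_\rho$ and $E_W$ are self-adjoint and commute.

### 2.1 Statistical queries

A *statistical query with $q$ labels* specifies $q$ teachers, with repetitions allowed, and a function $\phi(x,y_1,\dots,y_q)\in[-1,1]$. It is answered by a number within a *tolerance* $\tau$ of the expectation of $\phi$ on a random instance labeled by these teachers.

Our algorithms use their data only to estimate expectations of functions with bounded second moments. After truncating and rescaling these functions, they are statistical query algorithms. The number of queries and the inverse tolerance are polynomial in the stated running times.

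## 3 Our modeling of weak teachers

**Definition 1.** *On an instance $x$, a* teacher *draws a neighbor $z$ from a distribution that depends on $x$, and returns a label with mean $f(z)$. Different calls are independent given $x$. The* expert *is the teacher with $z=x$.*

We write $w(x)$ for the mean of a teacher's label. In [21], the density of $z$ is proportional to the density of $D$ times the similarity of $z$ to $x$. One of the similarities proposed there is the Gaussian similarity $\exp(-\|x-z\|^2/2\alpha)$.

### 3.1 Attribute teachers

Write $x_i=b_im_i$, where $b_i\in\{-1,1\}$ is the sign and $m_i>0$ is the magnitude. In this setting the magnitudes are i.i.d. and independent of $b$, and $f(x)=F(b)$ for some $F:\{-1,1\}^n\to[-1,1]$.

**Definition 2.** *An* attribute teacher *is given by a function $\lambda:(0,\infty)\to[0,1]$. Independently for each $i$, its neighbor keeps the sign $b_i$ with probability $(1+\lambda_i)/2$, where $\lambda_i=\lambda(m_i)$.*

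By multilinearity,
$$w(x)=F(b_1\lambda_1,\dots,b_n\lambda_n)=\sum_S\hat F(S)\,b_S\lambda_S.\tag{1}$$
The function $\lambda$ and the distribution of the magnitudes are fixed as $n$ grows. They are known to the learner unless stated otherwise.

**Example 1.** Let the features be i.i.d. with a symmetric density $p$, and take the teacher of [21] with Gaussian similarity. The coordinates of $z$ are independent given $x$, and $z_i$ has density proportional to $p(t)e^{-t^2/2\alpha}e^{x_it/\alpha}$. The mean of $\mathrm{sign}(z_i)$ is an odd function of $x_i$, with derivative $\mathrm{Cov}(\mathrm{sign}(z_i),z_i)/\alpha>0$. So this is an attribute teacher with a strictly increasing $\lambda$.

**Example 2.** A teacher that labels $x$ after adding spherical Gaussian noise to it is an attribute teacher, whatever the distribution of the signs. Unlike the teacher of [21], it does not weight neighbors by their density.

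### 3.2 Gaussian teachers

In this setting $D=N(0,I_n)$, and $f$ is any measurable function into $[-1,1]$.

**Definition 3.** *The* Gaussian teacher *with correlation $\rho\in(0,1]$ uses the neighbor $\rho x+\sqrt{1-\rho^2}\,\xi$, so that $w=T_\rho f$. A* hierarchy *is a finite set of such teachers, with distinct correlations $\rho_1,\dots,\rho_L$ that are known to the learner.*

The expert has $\rho=1$. For this $D$, the teacher of [21] with Gaussian similarity draws a constant multiple of our neighbor, with $\rho=(1+\alpha+\alpha^2)^{-1/2}$. We rescale the neighbor so that it is distributed like an instance. The two teachers coincide when the labels depend only on the direction of $x$.

## 4 Two properties of teachers

### "Graded" teachers

The first property says that some features are visibly harder to read than others.

**Definition 4.** *An attribute teacher is* graded *if $\lambda(m_1)$ is not almost surely constant.*

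For a graded teacher we fix a function $c:(0,\infty)\to[-1,1]$ such that, with $c_i=c(m_i)$,
$$\mathbb E c_i=0\qquad\text{and}\qquad\gamma:=\mathbb E[c_i\lambda_i^2]>0.$$
One choice is $c=\lambda^2-\mathbb E\lambda_1^2$. In Example 1 we can instead let $c$ be $1$ above the median magnitude and $-1$ below it, which requires no knowledge of $\alpha$. We put $\ell=\mathbb E\lambda_1$ and note that $\ell\ge\mathbb E\lambda_1^2\ge\gamma$.

### "Resonant" hierarchies

**Definition 5.** *A hierarchy is* resonant *if $\rho_i\rho_j=\rho_{i'}\rho_{j'}$ for two different unordered pairs $\{i,j\}$ and $\{i',j'\}$. A pair may consist of the same teacher twice.*

Resonance arises when each level of a hierarchy applies the same neighbor rule to the labels of the level above it. The correlations are then $1,\rho,\rho^2,\dots$, and any three consecutive levels are resonant. A hierarchy of one or two teachers is never resonant.

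## 5 Our learning algorithms

Both algorithms first treat the product of two weak labels as a new label, which indicates whether the two answers agree. They use it to locate the relevant part of the space, and then fit a predictor there.

**Algorithm 1** (a graded teacher). The parameters are a degree $d$ and an accuracy $\theta$. Put $\tau=\gamma^d\theta^2/2$.

1. Draw a sample and obtain two weak labels $Y_1,Y_2$ for each instance.
2. Start a list with the empty set. For $j=1,\dots,d$, add every set $I$ of size $j$ that extends a listed set of size $j-1$ and for which the empirical mean of $Y_1Y_2c_I$ is at least $\tau$.
3. For each listed $S$, let $\tilde F(S)$ be the empirical mean of $Y_1b_S/\ell^{|S|}$. Put $\tilde F(S)=0$ for all other sets.
4. Construct a predictor from $\tilde F$ as in Lemma 3.

For Gaussian teachers with correlations $\rho,\rho'$ and labels $Y,Y'$, define the *agreement matrix*
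$$A(\rho,\rho')=\mathbb E\big[YY'(xx^\top-I_n)\big].$$

**Algorithm 2** (a resonant hierarchy). The parameters are $k$ and $\epsilon$. Take two different pairs of teachers with the same product $r$ of correlations. Let $A,A'$ be their agreement matrices, and let $\sigma,\sigma'$ be their sums of squared correlations. Since the pairs differ, $r<1$ and $\sigma\ne\sigma'$. Put
$$\kappa=\cos(\epsilon/k),\qquad d=\lceil2k^2\epsilon^{-2}\ln(1/\epsilon)\rceil,\qquad\tau=\epsilon^2r^d/(3k).$$

1. Compute a symmetric estimate of $(\sigma'A-\sigma A')/(2(\sigma'-\sigma))$ that is accurate to within $\tau$ in operator norm.
2. Let $W$ be the span of its eigenvectors with eigenvalue at least $2\tau$.
3. Use the labels of any one teacher to estimate the Hermite expansion of $T_\kappa E_Wf$ up to degree $d$, to within $\epsilon$ in $L^2$. Call the estimate $\tilde G$.
4. Output $T_\kappa\,\mathrm{sign}(\tilde G)$. That is, predict the sign of $\tilde G$ at a $\kappa$-correlated copy of the instance.

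## 6 Analysis

We analyze graded teachers in 6.1 and 6.2, and Gaussian hierarchies in 6.3. In 6.4 we show that the properties of Section 4 are necessary.

### 6.1 Learning from a graded teacher

In this subsection the signs are uniform. A large coefficient $\hat F(S)$ need not leave any trace on the proper subsets of $S$ in the expert's labels. The next lemma shows that it leaves a trace on all of them in the agreement of two weak labels, and that these traces cannot cancel.

**Lemma 1.** *For every $I\subseteq[n]$,*
$$\mathbb E[Y_1Y_2c_I]=\gamma^{|I|}\sum_{S\supseteq I}(\mathbb E\lambda_1^2)^{|S\setminus I|}\,\hat F(S)^2.$$
*In particular, $\mathbb E[Y_1Y_2c_I]\ge\gamma^{|S|}\hat F(S)^2$ whenever $I\subseteq S$.*

*Proof.* Given $x$, the mean of $Y_1Y_2$ is $w(x)^2$. By (1), averaging over the signs gives $\sum_S\hat F(S)^2\lambda_S^2$. Now multiply by $c_I$ and average over the independent magnitudes. An index in $I\setminus S$ contributes the factor $\mathbb Ec_i=0$. An index in $I\cap S$ contributes $\gamma$, and an index in $S\setminus I$ contributes $\mathbb E\lambda_1^2\ge\gamma$. □

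**Lemma 2.** *Run Algorithm 1 on $O(\tau^{-2}(d\log n+\log(1/\delta)))$ instances. With probability at least $1-\delta$, the list has at most $1+4/\tau^2$ members and*
$$|\tilde F(S)-\hat F(S)|\le\theta\quad\text{for all }|S|\le d.\tag{2}$$

*Proof.* By (1), $\mathbb E[Y_1b_S]=\ell^{|S|}\hat F(S)$. By Hoeffding's inequality and a union bound over all sets of size at most $d$, we may assume that the means in Step 2 are accurate to within $\tau/2$ and those in Step 3 to within $\theta/2$.

Every nonempty listed set then has $\mathbb E[Y_1Y_2c_I]\ge\tau/2$. The functions $c_I$ are orthogonal and have norm at most one, so Bessel's inequality bounds the number of such sets by $4/\tau^2$.

If $|S|\le d$ and $|\hat F(S)|\ge\theta$, Lemma 1 gives $\mathbb E[Y_1Y_2c_I]\ge2\tau$ for all $I\subseteq S$. By induction on $|I|$, all these sets are listed, including $S$. This proves (2). □

The remaining step uses no data. It follows [11, 13, 16].

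**Lemma 3.** *Let $d=\lceil\log_2(s/\epsilon)\rceil$ and $\theta=\epsilon/s$, and let $\tilde F$ satisfy (2). Each of the following can be computed with probability at least $1-\delta$, in time polynomial in $n$, $s/\epsilon$, $\log(1/\delta)$ and the number of nonzero entries of $\tilde F$:*

*(a) a predictor of error at most $8\epsilon$, if $F$ is a DNF formula with $s$ terms;*

*(b) a predictor whose error exceeds that of the best decision tree with $s$ leaves by at most $4\epsilon$.*

*Proof.* Let $\mathrm{clip}$ denote truncation to $[-1,1]$. We divide the failure probability among the uses of Fact 1.

(a) Start with $G=0$, and use Fact 1 to estimate $\hat G$ to within $\theta$. Suppose that for some $|S|\le d$ this estimate differs from $\tilde F(S)$ by more than $3\theta$. Then $|\hat F(S)-\hat G(S)|>\theta$, and we know the sign of the difference. Replace $G$ by $\mathrm{clip}(G\pm\theta b_S)$ with that sign, and repeat. Each step reduces $\|F-G\|_2^2$ by at least $\theta^2$. So after at most $\theta^{-2}$ steps the process stops, with $|\hat F(S)-\hat G(S)|\le5\theta$ for all $|S|\le d$.

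Let $1$ stand for "true". Since $F-G\ge0$ wherever $F=1$,
$$\mathrm{Err}(G)=\mathbb E[(F-G)\mathbf 1_{F=1}]-\tfrac12\mathbb E[F-G]\le\sum_{\text{terms }t}\mathbb E[(F-G)\mathbf 1_t]+\tfrac52\theta.$$
The absolute values of the Fourier coefficients of $\mathbf 1_t$ sum to at most one. Hence a term with at most $d$ literals contributes at most $5\theta$. A longer term contributes at most $2^{-d}\le\theta$. The total is at most $8\epsilon$.

(b) Let $g$ be the best tree, and let $g'$ be obtained by giving the value $0$ to its leaves of depth greater than $d$. Then $g'$ has degree at most $d$, $\sum_S|\hat g'(S)|\le s$, and $\|g-g'\|_1\le\epsilon$. Consider the concave functional
$$J(P)=\langle F,P\rangle-\frac1{2\epsilon}\|P-\mathrm{clip}\,P\|_2^2.$$
Its gradient $\nabla J(P)=F-(P-\mathrm{clip}\,P)/\epsilon$ is $(1/\epsilon)$-Lipschitz.

Start with $P=0$. By (2) and Fact 1, we can estimate all coefficients of $\nabla J(P)$ of degree at most $d$ to within $2\theta$. Let $Q=\pm s\,b_S$ correspond to the estimate of largest absolute value, with its sign. Then
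$$\langle\nabla J(P),Q-P\rangle\ge\langle\nabla J(P),g'-P\rangle-4s\theta\ge J(g')-J(P)-4\epsilon.$$
Replace $P$ by $(1-\eta)P+\eta Q$, where $\eta=\epsilon^2/(2s^2)$. This preserves $|P|\le s$, so the second-order loss in $J$ is at most $\eta^2(2s)^2/(2\epsilon)=\eta\epsilon$. The gap $\Delta=J(g')-J(P)$ therefore becomes at most $(1-\eta)\Delta+5\eta\epsilon$. It starts at most $1$, and after $\lceil\eta^{-1}\ln(1/\epsilon)\rceil$ steps it is at most $6\epsilon$.

Output $\mathrm{clip}\,P$. Using $|t|\le t^2/(2\epsilon)+\epsilon/2$ and $J(g')=\langle F,g'\rangle$, we get
$$\langle F,\mathrm{clip}\,P\rangle\ge J(P)-\epsilon/2\ge\langle F,g\rangle-8\epsilon.\qquad\square$$

For these parameters, $1/\tau=(s/\epsilon)^{O(1+\log(1/\gamma))}$. Rescaling $\epsilon$ and $\delta$ in Lemmas 2 and 3 gives our first main result.

**Theorem 1.** *Fix a graded attribute teacher and let the signs be uniform. In time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$, and with probability at least $1-\delta$, one can*

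*(a) learn any DNF formula $F$ with $s$ terms to error $\epsilon$;*

*(b) agnostically learn decision trees over the signs with $s$ leaves, for any $F:\{-1,1\}^n\to[-1,1]$.*

*The learner uses two weak labels on each of $\mathrm{poly}(s/\epsilon)\log(n/\delta)$ random instances, and no expert labels. The exponent of $s/\epsilon$ depends on the teacher.*

In [21] the similarity is not known to the learner. A few expert labels make up for this.

**Corollary 1.** *In Example 1, suppose that $\alpha$ is only known to lie in a fixed compact subset of $(0,\infty)$. Then Theorem 1 holds with $O(\epsilon^{-2}\log(s/(\epsilon\delta)))$ additional expert labels on random instances.*

*Proof.* Define $c$ by the median magnitude. By continuity in $\alpha$, we know a positive lower bound on $\gamma$, which can replace $\gamma$ in Algorithm 1. The only unknown is then $\ell\in[\gamma,1]$. A guess within a factor $1+\theta/(8d)$ of $\ell$ changes each estimate in Step 3 by a factor $1\pm\theta/4$, which preserves (2). One of $O(d/\theta)$ geometrically spaced guesses is this accurate. Run the procedure of Lemma 3 for each guess, for at most its stated number of steps. By Hoeffding's inequality, the expert labels suffice to select among the resulting predictors. □

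### 6.2 Dependent attributes

For shallow trees, the randomness of the magnitudes is all that we need.

**Theorem 2.** *Fix an attribute teacher for which the distribution of $\lambda_1$ has at least three support points. Let the signs have an arbitrary unknown distribution, and let $F$ be a decision tree of depth $d$ with leaves in $\{-1,1\}$. From two weak labels per instance, $F$ can be identified exactly, with probability at least $1-\delta$, in time $\mathrm{poly}(n,2^d,\log(1/\delta))$.*

*Proof.* The variables $1,\lambda_i,\lambda_i^2$ are linearly independent. So there is a quadratic polynomial $\psi_i$ in $\lambda_i$ with $\mathbb E\psi_i=\mathbb E[\psi_i\lambda_i]=0$ and $\mathbb E[\psi_i\lambda_i^2]=1$. Let $v=\mathrm{Var}(\lambda_1)$ and $\chi_i=b_i(\lambda_i-\ell)/v$. Put
$$F_I=\sum_{S\supseteq I}\hat F(S)\,b_{S\setminus I}\lambda_{S\setminus I}.$$
For fixed signs, $w^2$ has degree at most two in each $\lambda_i$, and the coefficient of $\lambda_I^2$ is $F_I^2$. Averaging over the magnitudes first gives
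$$\mathbb E[Y_1Y_2\psi_I]=\mathbb EF_I^2,\qquad\mathbb E[Y_1\chi_I]=\mathbb EF_I.\tag{3}$$

Let $\mathcal I$ consist of all subsets of sets $S$ with $\hat F(S)\neq0$. Each of these lies on a path of the tree, so $|\mathcal I|\le4^d$. Also, all coefficients of $F$ are integer multiples of $2^{-d}$.

If $I\notin\mathcal I$, then $F_I=0$. If $I\in\mathcal I$, take a maximal $S\in\mathcal I$ that contains $I$. Then $\mathbb E[F_I\chi_{S\setminus I}]=\hat F(S)\ne0$, and the Cauchy–Schwarz inequality gives $\mathbb EF_I^2\ge(v/4)^d$. So the first identity in (3) tests membership in $\mathcal I$, and we find $\mathcal I$ by growing sets one element at a time.

Now process $\mathcal I$ in order of decreasing size. When we reach $I$, the function $F_I-\hat F(I)$ is known. The second identity in (3) lets us estimate $\hat F(I)$ to within $2^{-d}/3$, and rounding recovers it exactly. In total we estimate $n2^{O(d)}$ expectations of variables bounded by $2^{O(d)}$, each to accuracy $2^{-O(d)}$. □

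### 6.3 Learning from a hierarchy

We turn to the Gaussian setting. For $0<r<1$, define the *influence matrix*
$$M_r=\mathbb E\big[\nabla T_{\sqrt r}f\,(\nabla T_{\sqrt r}f)^\top\big].$$
Given a unit vector $u$, choose orthonormal coordinates of which the first is $t=\langle u,x\rangle$. Let $f_{i,\beta}$ be the Hermite coefficient of $f$ with degree $i$ in $t$ and multi-degree $\beta$ in the other coordinates. Since $H_i'=\sqrt i\,H_{i-1}$,
$$u^\top M_ru=\sum_{i,\beta}i\,r^{i+|\beta|}f_{i,\beta}^2,\qquad\mathrm{tr}\,M_r\le\max_jjr^j\le\frac1{1-r}.\tag{4}$$

An agreement matrix is the sum of an influence term and an interference term, which may cancel it. Resonance lets us separate the two.

**Lemma 4.** *If $\rho\rho'=r<1$, then*
$$u^\top A(\rho,\rho')u=2u^\top M_ru+(\rho^2+\rho'^2)\sum_{i,\beta}r^{i+|\beta|}\sqrt{(i+1)(i+2)}\,f_{i,\beta}f_{i+2,\beta}.\tag{5}$$
*Consequently, the matrix estimated in Step 1 of Algorithm 2 is $M_r$.*

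*Proof.* The left side equals $\mathbb E[T_\rho f\cdot T_{\rho'}f\cdot(t^2-1)]$. The Hermite recurrence gives
$$(t^2-1)H_i=\sqrt{(i+1)(i+2)}\,H_{i+2}+2iH_i+\sqrt{i(i-1)}\,H_{i-2}.$$
Apply this termwise to a factor whose correlation is less than one. The resulting series converges in $L^2$, and taking its inner product with the other factor gives (5).

Both $M_r$ and the sum in (5) depend on the pair only through $r$. Hence $\sigma'A-\sigma A'=2(\sigma'-\sigma)M_r$. □

Let $\mathcal H_k$ be the class of all Boolean functions of $k$ affine halfspaces.

**Lemma 5.** *If the estimates in Algorithm 2 have the stated accuracy, then $\dim W\le1/((1-r)\tau)$, and the output $h$ satisfies $\mathrm{Err}(h)\le\mathrm{Err}(g)+4\epsilon$ for all $g\in\mathcal H_k$.*

*Proof.* Unit vectors in $W$ have $u^\top M_ru\ge\tau$, so (4) bounds the dimension. Unit vectors orthogonal to $W$ have $u^\top M_ru\le3\tau$.

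Fix $g\in\mathcal H_k$. For independent standard Gaussians $x,\xi$, the curve $x\cos\varphi+\xi\sin\varphi$ crosses a given hyperplane at most twice in a full turn, and its law is invariant under shifts of $\varphi$. So it crosses the hyperplane during $[0,\epsilon/k]$ with probability at most $\epsilon/(\pi k)$. A union bound over the $k$ hyperplanes gives $\|g-T_\kappa g\|_1\le\epsilon$.

Let $V$ be spanned by $W$ and the normals of the halfspaces. Let $u_1,\dots,u_{k'}$, with $k'\le k$, be an orthonormal basis of $V\cap W^\perp$. In coordinates adapted to $W$ and these vectors, every Hermite term of $(E_V-E_W)f$ involves some $u_j$. By (4), the terms of degree at most $d$ have total squared norm at most
$$r^{-d}\sum_ju_j^\top M_ru_j\le3k\tau r^{-d}=\epsilon^2.$$
The operator $T_\kappa$ multiplies the other terms by at most $\kappa^d\le e^{-d\epsilon^2/(2k^2)}\le\epsilon$. So $G=T_\kappa E_Wf$ satisfies $\|T_\kappa E_Vf-G\|_2\le2\epsilon$, and
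$$\langle f,g\rangle\le\langle f,T_\kappa g\rangle+\epsilon=\langle T_\kappa E_Vf,g\rangle+\epsilon\le\|G\|_1+3\epsilon.$$
The bound $\kappa^d\le\epsilon$ also gives $\|\tilde G-G\|_2\le2\epsilon$. Hence
$$\langle f,h\rangle=\langle G,\mathrm{sign}\,\tilde G\rangle\ge\|G\|_1-4\epsilon\ge\langle f,g\rangle-7\epsilon.\qquad\square$$

**Theorem 3.** *Let $D=N(0,I_n)$ and let $f$ be arbitrary. There is an absolute constant $C_0$ such that $\mathcal H_k$ can be agnostically learned from two labels per instance*

*(a) with any fixed resonant hierarchy, in time $n^{C_0}\,2^{\mathrm{poly}(k/\epsilon)}\log(1/\delta)$;*

*(b) with any hierarchy that has at least $C_0k^2\epsilon^{-2}\ln(1/\epsilon)$ teachers of correlation at most $0.9$, in time $C_1n^{C_0}\log(1/\delta)$, where $C_1$ depends only on the hierarchy, $k$ and $\epsilon$.*

*Proof.* (a) Run Algorithm 2 with $\epsilon/4$ in place of $\epsilon$. Correctness follows from Lemmas 4 and 5. In Step 1 it suffices to estimate each entry to within $\tau/n$. In Step 3 we have $\dim W=2^{O(d)}$, so there are $2^{O(d^2)}$ coefficients. For a basis element $H$ of degree $j$ and a label $Y$ from a teacher of correlation $\rho$, the required coefficient is $(\kappa/\rho)^j\,\mathbb E[YH(x)]$. All these variables have variance $2^{O(d)}$, so medians of means give the estimates in the stated time.

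(b) We interpolate the agreement matrices of the resonant hierarchy $\{1/2,1/4,1/8\}$. Discard the teachers of correlation above $0.9$. Put $R=0.95$ and
$$B(z)=\prod_{a=1}^L\frac{R(z-\rho_a)}{R^2-\rho_az}.$$
Then $|B|=1$ on the circle $|z|=R$, and $|B|\le(18/19)^L$ on $[0,0.9]$. Let $z_0\in\{1/2,1/4,1/8\}$. By the residue theorem there are explicit real numbers $e_a$ such that every function $\phi$ analytic in the unit disc satisfies
$$\phi(z_0)-\sum_ae_a\phi(\rho_a)=\frac{B(z_0)}{2\pi i}\oint_{|z|=R}\frac{\phi(z)\,dz}{B(z)(z-z_0)}.$$
Thus $\phi\mapsto\sum_ae_a\phi(\rho_a)$ equals evaluation at $z_0$ minus integration against a measure of total variation $O((18/19)^L)$ on the circle.

By (4) and (5), $u^\top A(\rho,\rho')u$ extends to a function analytic in each variable in the unit disc. For $|\rho|,|\rho'|\le R$ it is bounded by an absolute constant, since $\sum f_{i,\beta}^2\le1$. Apply the interpolation formula in both variables. It shows that $A(1/2,1/8)$ and $A(1/4,1/4)$, and hence $M_{1/16}$, are within $O((18/19)^L)$ in operator norm of known linear combinations of the available agreement matrices.

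Since $\log(1/\tau)=O(d)$, this error is at most $\tau/2$ when $C_0$ is large. So Step 1 can be carried out with $r=1/16$, and the rest of the argument is unchanged. □

### 6.4 Lower bounds

We first show that Theorem 1 needs both the second label and the graded teacher. The argument is the standard one for parities [5, 17]. Note that a parity of $\lfloor\log_2n\rfloor$ signs is a decision tree with at most $n$ leaves and a DNF formula with at most $n$ terms.

**Theorem 4.** *Let the signs be uniform, let $k=\lfloor\log_2n\rfloor$, and let the learner have an attribute teacher and the expert. Suppose that either each query uses one label, or the teacher is not graded. A learner that makes $Q$ statistical queries of tolerance $\tau$, and learns every parity of $k$ signs to error $1/4$ with probability at least $1/2$, satisfies*
$$Q/\tau^2\ge\tfrac12\binom nk-4=n^{\Omega(\log n)}.$$

*Proof.* Let the target be $b_S$. We claim that the value of each query has the form $\mathbb E[\phi_0+\phi_1w_S]$, where $\phi_0,\phi_1$ are functions of $x$ that do not depend on $S$, $|\phi_1|\le1$, and $w_S$ is $b_S$ or $b_S\lambda_S$. For a query with one label this follows from (1). If $\lambda$ is constant, a weak label has mean $\lambda^kb_S$. The joint law of any number of labels is then determined by the bit $b_S$, and the claim again follows.

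Answer each query by $\mathbb E\phi_0$. The functions $w_S$ are orthogonal with norm at most one, so each answer is valid for all but $\tau^{-2}$ sets $S$. Similarly, the output has error at most $1/4$ for at most four sets. Averaging over a uniformly random $S$ gives the bound. □

For Gaussian teachers, we need a labeling for which no product of weak labels has a low-degree component. We first construct one in a limiting model, and then transfer it to finite dimension by the implicit function theorem. The absence of resonance is what gives the Jacobian full rank.

**Lemma 6.** *Let the hierarchy be non-resonant, and let $q,m\ge2$ be integers. There are $N$ and a function $f:\mathbb R^N\to[-1,1]$ with $\mathbb Ef=0$ and $\mathbb Ef^2>0$ such that $f$, and every product $T_{\rho_{a_1}}f\cdots T_{\rho_{a_p}}f$ with $p\le q$, is uncorrelated with all polynomials of degree at most $m$.*

*Proof.* **A finite system of equations.** Put $K=m+qL^2$ and
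$$\zeta_j(x)=N^{-1/2}\sum_{l=1}^NH_j(x_l),\qquad1\le j\le K.$$
We look for $f$ among functions of $\zeta=(\zeta_1,\dots,\zeta_K)$. All the products in the lemma are then symmetric in the coordinates of $x$, so it suffices to test them against symmetric polynomials.

Symmetric polynomials are generated by the power sums, and the $j$-th power sum is an affine function of $\zeta_1,\dots,\zeta_j$. Hence those of degree at most $m$ lie in the span of the products $P=\prod_{j\le m}H_{\beta_j}(\zeta_j)$ whose *weight* $\sum_jj\beta_j$ is at most $m$. It therefore suffices to solve
$$\mathbb Ef=0,\qquad\mathrm{Cov}(f,P)=0,\qquad\mathrm{Cov}\big(\phi(T_{\rho_1}f,\dots,T_{\rho_L}f),P\big)=0,\tag{6}$$
where $P$ has weight between $1$ and $m$, and $\phi$ ranges over the monomials in $L$ variables of degree between $2$ and $q$. The case $p=1$ follows from the equations for $f$, since $T_\rho$ preserves Hermite degrees. The number of equations does not depend on $N$.

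**The limiting model.** For conditionally independent neighbors $z^1,\dots,z^p$ of $x$,
$$\mathbb E\big[T_{\rho_{a_1}}f\cdots T_{\rho_{a_p}}f\cdot P\big]=\mathbb E\big[f(z^1)\cdots f(z^p)\,P(x)\big].$$
For standard Gaussians $t,t'$ with correlation $\rho$, we have $\mathbb E[H_j(t)H_{j'}(t')]=\rho^j\mathbf 1_{j=j'}$. So by the central limit theorem, $(\zeta(x),\zeta(z^1),\dots,\zeta(z^p))$ has a Gaussian limit as $N\to\infty$, and all its moments converge.

In the limit, the $\zeta_j$ are independent standard Gaussians, and a neighbor drawn by teacher $a$ has coordinates $\rho_a^j\zeta_j+(1-\rho_a^{2j})^{1/2}\xi_j$, with fresh noise for each call. Let $\mathcal T_a$ be the corresponding averaging operator. It is self-adjoint and multiplies a Hermite product of weight $i$ by $\rho_a^i$. The limit of (6) has $\mathcal T_a$ in place of $T_{\rho_a}$. It is solved by
$$f_0=\zeta_{m+1}+\dots+\zeta_K,$$
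because $f_0$ and the functions $g_a=\mathcal T_af_0=\sum_{j>m}\rho_a^j\zeta_j$ are independent of $\zeta_1,\dots,\zeta_m$.

**The Jacobian at $f_0$.** Adding a constant to $f_0$ affects only the first equation in (6). Next, perturb $f_0$ in a direction $Pu$, where $P$ has weight $i\in[1,m]$ and $u$ is a polynomial in $\zeta_{m+1},\dots,\zeta_K$. We have $\mathcal T_a(Pu)=\rho_a^iP\,\mathcal T_au$. By orthonormality, only the equations indexed by this $P$ have nonzero derivatives. These derivatives are $\mathbb Eu$ and $\mathbb E[u\,\Lambda_i\phi]$, where
$$\Lambda_i\phi=\sum_a\rho_a^i\,\mathcal T_a\big[(\partial_a\phi)(g_1,\dots,g_L)\big].$$
So the Jacobian has full row rank provided that $\Lambda_i\phi$ is non-constant whenever $\phi$ is a nonzero combination of monomials of degrees $2$ to $q$.

Suppose that $\Lambda_i\phi$ is constant. Let $p\ge2$ be the degree of $\phi$, and let $\Phi\neq0$ be the symmetric coefficient tensor of its top-degree part. Choose disjoint blocks $J_1,\dots,J_{p-1}$ of $L^2$ consecutive integers in $(m,K]$. For $j_l\in J_l$, the coefficient of $\zeta_{j_1}\cdots\zeta_{j_{p-1}}$ in $\Lambda_i\phi$ is
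$$p!\sum_{a_1,\dots,a_p}\Phi_{a_1\dots a_p}\,\rho_{a_p}^i\prod_{l<p}(\rho_{a_l}\rho_{a_p})^{j_l},$$
and it must vanish.

Products of two correlations take at most $L^2$ values $r$, all positive. By the Vandermonde determinant, the functions $j\mapsto r^j$ are linearly independent on each block. Hence the sum of $\Phi_{a_1\dots a_p}\rho_{a_p}^i$ vanishes over each class of tuples that have the same products $\rho_{a_l}\rho_{a_p}$, $l<p$. Since there is no resonance, these products determine the unordered pairs $\{a_l,a_p\}$. There are three cases.

- A constant tuple is alone in its class, so its entry of $\Phi$ is zero.
- If $p=2$ and $a_1\ne a_2$, the class gives $\Phi_{a_1a_2}(\rho_{a_1}^i+\rho_{a_2}^i)=0$.
- If $p\ge3$ and the tuple is not constant, we may assume by symmetry that $a_1\ne a_2$. Then $a_p$ is the only common element of $\{a_1,a_p\}$ and $\{a_2,a_p\}$. So the tuple is alone in its class, and its entry is zero.

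Thus $\Phi=0$, a contradiction.

**Returning to finite dimension.** We can now choose polynomials $f_1,\dots,f_e$, one for each equation, such that for $f=f_0+\sum_lt_lf_l$ the limiting system has an invertible Jacobian at its solution $t=0$. The system is polynomial in $t$.

Truncate $f_0,\dots,f_e$ at a large absolute value, and then take $N$ large. By dominated convergence and the central limit theorem, the coefficients of the resulting system (6) are arbitrarily close to those of the limiting system. The same holds for the coefficients of $\mathbb Ef^2$ as a polynomial in $t$. The implicit function theorem gives a solution $t$ arbitrarily close to $0$. The corresponding $f$ is bounded and has $\mathbb Ef^2>0$. Each equation in (6) is homogeneous in $f$, so we can rescale $f$ into $[-1,1]$. □

**Theorem 5.** *Let the hierarchy be non-resonant; it may include the expert. For all $q$ and $C>0$ there is $\epsilon>0$ such that the following holds for all large $n$. No learner that makes $n^C$ statistical queries, with $q$ labels and tolerance $n^{-C}$, agnostically learns affine halfspaces under $N(0,I_n)$ to excess error $\epsilon$ with probability $1/2$.*

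*Proof.* We may assume $q\ge2$. Take $f$ from Lemma 6 with $m>6C+1$. The signed measure with density $f$ with respect to $N(0,I_N)$ is nonzero and has total mass zero. By the Cramér–Wold theorem, it gives nonzero mass to some halfspace. So some halfspace has error $1/2-2\epsilon$ for an $\epsilon>0$.

Let $U$ be a uniformly random $N\times n$ matrix with orthonormal rows, and write $G_U(x)=G(Ux)$ for a function $G$ on $\mathbb R^N$. The labeling function will be $f_U$. It admits a halfspace of error $1/2-2\epsilon$, and $T_\rho f_U=(T_\rho f)_U$.

Suppose that $\|G\|_2\le1$ and that $G$ has no Hermite terms of degree at most $m$. Let $U'$ be an independent copy of $U$. On the Hermite terms of degree $j$, the inner product $\langle G_U,G_{U'}\rangle$ is given by the $j$-th tensor power of $UU'^\top$. Hence $|\langle G_U,G_{U'}\rangle|\le\|UU'^\top\|_{\mathrm{op}}^m$. Each of the $N^2$ entries of $UU'^\top$ is distributed as a coordinate of a random unit vector in $\mathbb R^n$. Bounding the operator norm of $\mathbb E[G_U\otimes G_U]$ by its Hilbert–Schmidt norm, we get for every $\|\psi\|_2\le1$ that
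$$\mathbb E_U\langle\psi,G_U\rangle^2\le\big(\mathbb E\langle G_U,G_{U'}\rangle^2\big)^{1/2}=O(n^{-m/2}).\tag{7}$$

Write a query as $\sum_{S\subseteq[q]}\phi_S(x)y_S$, where $|\phi_S|\le1$. Its value is $\sum_S\langle\phi_S,G^S_U\rangle$, where $G^S$ is the product of the functions $T_\rho f$ for the teachers indexed by $S$. Answer it by $\sum_S\mathbb E\phi_S\,\mathbb EG^S$, which does not depend on $U$. By Lemma 6, (7) applies to $G^S-\mathbb EG^S$. By Markov's inequality and a union bound, all $n^C$ answers are valid except with probability $O(n^{3C-m/2})=o(1)$.

With these answers, the output $h$ is independent of $U$. Applying (7) to $f$ shows that $\mathrm{Err}(h)>1/2-\epsilon$ with probability $1-o(1)$. So for some $U$ the learner fails with probability greater than $1/2$. □

Theorems 3(a) and 5 give the classification.

**Corollary 2.** *For a finite hierarchy of Gaussian teachers, the following are equivalent.*

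1. *The hierarchy is resonant.*
2. *There are $q$ and $C$ such that, for every $\epsilon>0$ and all large $n$, halfspaces can be agnostically learned to excess error $\epsilon$ by $n^C$ statistical queries with $q$ labels and tolerance $n^{-C}$.*

*When they hold, one can take $q=2$ and replace halfspaces by $\mathcal H_k$ for any fixed $k$.*

**Discussion.** How can a worse label be more useful? A single weak label is not. For uniform signs, or for Gaussian teachers, it can be simulated from an expert-labeled example, by treating that example as the neighbor and drawing the instance around it. Two weak labels, however, are the labels of two correlated points, and in high dimension a small i.i.d. sample contains no such pairs. The learner sees neither point. Lemmas 1 and 4 show that it can nevertheless extract the statistics that earlier algorithms obtained from correlated examples or membership queries.

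## 7 Concluding remarks

Our results suggest that disagreements between annotators are worth keeping, since they can locate structure that correct labels hide. They also give hierarchies of teachers a role that does not depend on prices.

The results have definite limits. The teachers follow their neighbor rule exactly and answer independently, and we do not treat the constant slack that the general definition in [21] permits. The lower bounds apply to statistical query learners. Theorem 5 uses noisy labels, and its $\epsilon$ depends on the number of labels per instance. We leave open whether a single Gaussian teacher suffices for agnostic learning when that number may grow with $1/\epsilon$, or when the learner sees $w(x)$ itself.
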